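# Counterexamples and lower bounds for fixed-penalty ADMM in total variation myopic deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In myopic deconvolution of adaptive optics retinal images, the point spread function (PSF) is an unknown combination of known PSFs. Chen, Herring, Nagy, Xi and Yu solve the total variation model by the ADMM-LAP method and state that a subsequence converges to a stationary point when the penalty $\beta$ is large. We study the limits of such a guarantee for periodic images with $N$ pixels. First, we construct an open set of data and a fixed starting point for which the statement fails for every large $\beta$ and every sufficiently accurate inner descent method. Next, we assume that the subproblems are solved globally and that the sum of the weights is constrained or strongly penalized. For any distinct PSFs there are then data on which no penalty and no starting point give a stationary accumulation point. For any distinct PSFs of fixed finite support there are also noise-free data on which a fixed decrease of the objective takes at least order $N$ iterations, for every fixed penalty and every initial image with entries in $[0,1]$. This order is attained in the constrained model.

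## 1. Introduction

An adaptive optics flood image of the retina collects light from several depths. Blanco and Mugnier [3] model its blurring matrix as $A(w)=\sum_{j=1}^p w_jA_j$, where the $A_j$ are known and the weights $w_j$ are not. Chen, Herring, Nagy, Xi and Yu [4] estimate the $n\times n$ image $x$ and the weights from data $d$ by solving
$$
\min_{x\ge0,\;w\ge0}\ \frac\mu2\|A(w)x-d\|^2+\mathrm{TV}(x)\qquad\text{s.t.}\quad \sum_j w_j=1, \tag{1.1}
$$
with the equality replaced by a quadratic penalty. They split off the total variation (TV) by the alternating direction method of multipliers (ADMM). The pair $(x,w)$ forms one block, which is updated by the Linearize And Project (LAP) method [6] or by block coordinate descent (BCD).

Theorem 3.1 of [4] states that a subsequence converges to a stationary point, from any start, once the penalty $\beta$ exceeds a threshold. The cost of an iteration is counted as $O(n^2\log n)$. It is natural to ask how small the threshold can be, and whether the number of iterations can be bounded independently of $n$.

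General results on nonconvex ADMM do not answer these questions. Those of Li and Pong [7] and of Wang, Yin and Zeng [10] need a range condition that the discrete gradient violates. Barber and Sidky [1] assume restricted strong convexity. Xie, Yang and Li [11] prove local convergence for polyhedral regularizers and give a scalar two-cycle.

The closest work is that of Lin, Yang, Chen and Ma [8]. They prove convergence for large fixed penalties under a subtransversality condition, and show that exact ADMM can fail from a fixed start under a Hölder weakening of it. For stationary block updates their theorem needs a constraint matrix of full column rank. That hypothesis fails here because $w$ does not enter the splitting constraint, and our examples exploit this feature.

With $N=n^2$, our contributions are as follows.

- **Failure for every inner descent method (Theorem 3.1).** For two explicit PSFs, an open set of data and a fixed start, the weights alternate forever between the two PSFs, and no accumulation point is stationary. This holds for all large $\beta$ and all sufficiently accurate inner descent methods. Thus the conclusion of [4, Theorem 3.1] is false for every finite threshold.
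- **An error floor from every start (Theorem 3.4).** Suppose that the subproblems are solved globally and the sum of the weights is constrained or strongly penalized. One object on a faint texture that distinguishes the PSFs forces $\beta\gtrsim N$. If only the texture is present, no $\beta$ works. For $\beta\ge N$ the objective error is then at least of order $N/\beta$, and this order is sharp for (1.1).
- **A sharp iteration bound (Theorem 4.1).** In the same setting, for any distinct PSFs of fixed finite support, there are noise-free data on which a fixed decrease of the objective takes $\gtrsim N$ iterations. This holds for every fixed $\beta$ and every initial image with entries in $[0,1]$. For (1.1), $O(N)$ iterations suffice from a constant start.

The obstruction in Theorem 3.4 is a quantitative form of the missing saddle point in the example of [10] for the augmented Lagrangian method. To our knowledge, neither the oscillation nor the bounds in terms of $N$ have appeared before.

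Section 2 describes the model and the iteration. Section 3 gives the counterexample and the error floor, Section 4 treats complexity, and Section 5 concludes.

## 2. Myopic deconvolution problem

### 2.1. The model

Images are functions on $(\mathbb Z/n\mathbb Z)^2$. Each $A_j$ is a periodic convolution with a nonnegative kernel of sum one, and $p\ge2$.

**Notations.** $D_ix\in\mathbb R^2$ holds the horizontal and vertical forward differences at pixel $i$. We write $D=(D^{(1)};D^{(2)})$ and $L=D^\top D$, so $\|D\|^2\le8$. Further, $\|y\|_{2,1}=\sum_i\|y_i\|$ and $\mathrm{TV}(x)=\|Dx\|_{2,1}$. Unmarked norms are Euclidean, and $\mathbf 1$ is the constant image.

Put $s=\sum_jw_j$, $r=A(w)x-d$ and
$$
S(w)=\frac\xi2(s-1)^2,\qquad g(x,w)=\frac\mu2\|r\|^2+S(w),\qquad \Phi=g+\mathrm{TV}.
$$
The algorithm of [4] minimizes $\Phi$ over $x,w\ge0$. We also allow $\xi=\infty$, meaning that $s=1$ is imposed and $S=0$. This is problem (1.1).

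A point $(y,x,w,\lambda)$ is *stationary* if $y=Dx$, $\lambda\in\partial\|y\|_{2,1}$, and $(x,w)$ satisfies the first-order conditions for minimizing $g+\langle\lambda,Dx\rangle$ over the feasible set. This is the condition $0\in\partial\mathcal L_\beta$ of [4].

### 2.2. ADMM splitting

Let $q_i^{k+1}$ be the projection of $\lambda_i^k+\beta D_ix^k$ onto the unit disc. The shrinkage step of [4] is
$$
y^{k+1}=Dx^k+(\lambda^k-q^{k+1})/\beta,\qquad q^{k+1}\in\partial\|y^{k+1}\|_{2,1}. \tag{2.1}
$$
Up to a constant, the objective of the $(x,w)$-subproblem is
$$
\Psi_k(x,w)=g(x,w)+\langle q^{k+1},D(x-x^k)\rangle+\frac\beta2\|D(x-x^k)\|^2 .
$$
The multiplier update is
$$
\lambda^{k+1}=\lambda^k+\beta(Dx^{k+1}-y^{k+1})=q^{k+1}+\beta D(x^{k+1}-x^k). \tag{2.2}
$$

A run is *exact* if each $(x^{k+1},w^{k+1})$ is a global minimizer of $\Psi_k$, and *locally exact* if each is a local minimizer. For $\xi=\infty$, exact runs exist from every start by coercivity.

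For $\xi<\infty$, a run is *admissible* if each feasible output $(x,w)=(x^{k+1},w^{k+1})$ satisfies $\Psi_k(x,w)\le\Psi_k(x^k,w^k)$ and, up to an error of norm at most $\epsilon_{k+1}$,
$$
\mu A(w)^\top r+D^\top\lambda^{k+1}=\nu, \tag{2.3}
$$
$$
\nabla_wg(x,w)=\rho. \tag{2.4}
$$
Here $\nu,\rho\ge0$ and $\langle\nu,x\rangle=\langle\rho,w\rangle=0$. This is the inner stopping test of [4], with the multipliers that active bounds require. Any monotone method started at $(x^k,w^k)$ and stopped by this test gives an admissible run, including LAP and BCD with a descent line search.

Locally exact runs satisfy (2.3) without error, and also (2.4) if $\xi<\infty$.

## 3. Convergence analysis

The proof in [4] obtains a decrease proportional to $\beta\|w^{k+1}-w^k\|^2$ from a penalty term that does not contain $w$. We first show that no other argument can close this gap, and then quantify the failure. Auxiliary symbols are local to each subsection.

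### 3.1. A persistent oscillation

**Theorem 3.1.** *Let $n$ be a sufficiently large multiple of 4, $\mu=1$, $100N\le\xi<\infty$ and $p=2$. Let $A_1=I$, and let $A_2$ be the vertical blur with kernel $(\frac14,\frac12,\frac14)$. There are positive data $\bar d$, a point $(\bar x,\bar w,\bar\lambda)$ and constants $\eta,b,T>0$ with the following property. Suppose that*
$$
\|d-\bar d\|\le\eta,\qquad\beta\ge1/\eta,\qquad \beta\|x^0-\bar x\|+\|w^0-\bar w\|+\|\lambda^0-\bar\lambda\|\le\eta .
$$
*Then exact runs exist, and every admissible run with all $\epsilon_k\le\eta/\beta$ is bounded. Moreover:*

1. *For $k\ge1$ we have $w_1^k+w_2^k\ge\frac12$. Among any $T$ consecutive such iterates, one has $w_1=0$ and another has $w_2=0$.*
2. *$\beta\|Dx^k-y^k\|+\operatorname{dist}(\lambda^k,\partial\|y^k\|_{2,1})\ge b$ for all $k\ge1$.*
3. *No accumulation point is stationary.*

The image in this example stays near a pattern of vertical bars, on which the two PSFs agree. One mode of the iteration rotates with weak damping, and the switching of the weights pushes it at every step. The first lemma treats this discrete version of the classical self-excited relay oscillator.

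**Lemma 3.2.** *There is an absolute constant $\sigma_0\in(0,\frac1{24}]$ with the following property. Let $0<\sigma\le\sigma_0$, $b>0$ and $R=b/(4\sigma^2)$. Suppose that real sequences satisfy, for $k\ge1$,*
$$
a_k=(1-\sigma^2)a_{k-1}-\sigma z_{k-1}+f_k,\qquad z_k=z_{k-1}+\sigma a_k, \tag{3.1}
$$
$$
|f_k|\le2b,\qquad f_ka_k\ge b|a_k|-b^2. \tag{3.2}
$$
*Put $\zeta_k=a_k+\mathrm iz_k$. If $|\zeta_0|\ge3R/2$, then $|\zeta_k|\ge R/2$ for all $k$. Any $T=\lceil4\pi/\sigma\rceil+1$ consecutive indices then include one with $a_k\ge R/4$ and one with $a_k\le-R/4$.*

*Proof.* Let $V_k=a_k^2+z_k^2-2\sigma a_kz_k$, which lies between $(1-\sigma)|\zeta_k|^2$ and $(1+\sigma)|\zeta_k|^2$. Then $V_0\ge R^2$. Solving (3.1) backwards gives
$$
a_{k-1}=a_k+\frac{\sigma z_k-f_k}{1-\sigma^2},\qquad z_{k-1}=z_k-\sigma a_k. \tag{3.3}
$$
Suppose that $V_k<R^2\le V_{k-1}$. Then $|\zeta_k|\le2R$, and (3.3) gives $|\zeta_k-\zeta_{k-1}|=O(\sigma R)$. For small $\sigma$ it follows that $|\zeta_k|\ge R/2$, so $b\le8\sigma^2|\zeta_k|$. Substituting (3.3) yields
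$$
V_{k-1}-V_k=-2a_kf_k+4\sigma^2a_k^2-\sigma^2|\zeta_k|^2+O(\sigma^3|\zeta_k|^2),
$$
with an absolute implied constant. Since $|a_k|\le2R$, we have $4\sigma^2a_k^2\le2b|a_k|$. By (3.2), the first two terms therefore sum to at most $2b^2\le128\sigma^4|\zeta_k|^2$. Thus $V_{k-1}<V_k$ for small $\sigma$, a contradiction.

Hence $V_k\ge R^2$ and $|\zeta_k|\ge R/2$ for all $k$. Now (3.1) gives $\zeta_k=\zeta_{k-1}(1+\mathrm i\sigma+O(\sigma^2))$, so the argument increases by between $\sigma/2$ and $2\sigma$ per step. Over $T$ indices it passes within $\sigma$ of both $0$ and $\pi$ modulo $2\pi$. ∎

**The rotating mode.** Write pixels as $(i,j)$, with $j$ vertical. Let $\chi(i,j)=1$ for $i\equiv0,1\pmod4$ and $\chi(i,j)=-1$ otherwise. Then $\|\chi\|=n$ and $L\chi=2\chi$.

Call a pixel *flat* if $i$ is even, and an *edge* pixel otherwise. Let $P$ set a vector field to zero at the edge pixels. The space $\mathcal T=\ker(PD)$ consists of the images that are constant on each bar $\{2l,2l+1\}\times\mathbb Z/n\mathbb Z$. The matrix $B=A_1-A_2=\frac14D^{(2)\top}D^{(2)}$ vanishes on $\mathcal T$.

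Let $\kappa=4\sin^2(\pi/n)$, and consider the plane of images $\chi(i,j)\,\alpha_{i\bmod2}\cos(2\pi j/n)$ with $\alpha_0,\alpha_1\in\mathbb R$. It is orthogonal to $\mathcal T$. On this plane $L=(2+\kappa)I$ and $B=\frac\kappa4I$, while $D^\top PD$ acts on $(\alpha_0,\alpha_1)$ as
$$
\begin{pmatrix}1+\kappa&-1\\-1&1\end{pmatrix}.
$$
The smaller eigenvalue of this matrix lies in $(0,\kappa/2]$. So the plane contains an image $\psi$ such that $\varphi=D\psi$ satisfies
$$
\|\varphi\|=1,\qquad D^\top P\varphi=\sigma^2D^\top\varphi,\qquad0<\sigma\le\pi/n. \tag{3.4}
$$
In particular $\|P\varphi\|=\sigma$. We take $n\ge\pi/\sigma_0$.

**The linear part.** Let $\mathcal U$ be the orthogonal complement of $D\mathcal T$ in the range of $D$, and let $\Pi$ be the orthogonal projection onto $\mathcal U$. By (3.4), $\varphi\in\mathcal U$ and $\Pi P\varphi=\sigma^2\varphi$. For $u^k,F^k\in\mathcal U$ and $\ell^k\in\operatorname{ran}P$, consider
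$$
u^{k+1}=u^k-\Pi(\ell^k+Pu^k)+F^{k+1},\qquad\ell^{k+1}=\ell^k+Pu^{k+1}. \tag{3.5}
$$
We decompose this system by principal angles, as is standard for Douglas–Rachford splitting; compare [2]. Since $\mathcal U\cap\ker P=\{0\}$, the operator $\Pi P$ on $\mathcal U$ has orthonormal eigenvectors $\varphi_m$ with eigenvalues $\sigma_m^2\in(0,1]$.

The pairs $(\langle\varphi_m,u\rangle,\langle\varphi_m,\ell\rangle)$ evolve separately, by matrices with trace $2(1-\sigma_m^2)$ and determinant $1-\sigma_m^2$. Their spectral radii are $(1-\sigma_m^2)^{1/2}<1$. The component of $\ell$ orthogonal to all $P\varphi_m$ is constant. Hence, for some $K$ depending only on $n$,
$$
\|u^k\|+\|\ell^k\|\le K\Big(\|u^0\|+\|\ell^0\|+\max_{1\le j\le k}\|F^j\|\Big). \tag{3.6}
$$

**The data and the start.** Let $\bar s\in(1,1.01)$ solve $\xi\bar s(\bar s-1)=N$, and put $\gamma=\bar s+1/\bar s$. For $0<\tau\le1$ define
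$$
\bar x=4\cdot\mathbf 1+\chi,\qquad\bar w=(\bar s/2,\bar s/2),\qquad\bar d=4\bar s\mathbf 1+\gamma\chi+\tau\psi,\qquad b=\frac{\bar s\tau\kappa}{8(2+\kappa)},
$$
$$
R=\frac b{4\sigma^2},\qquad\bar q=\frac12D\chi+\frac{b(8/\kappa-1)}{\sigma^2}P\varphi,\qquad\bar\lambda=\bar q+\frac{2R}\sigma P\varphi .
$$
Fix $\tau$ so small that $\|P\bar q\|\le\frac14$ and $K(2R+b)\le\frac14$. In the rest of this subsection, implied constants depend only on $n,\xi,\tau$.

Let $D^+$ be the pseudoinverse of $D$, and write the iterates as
$$
x^k=\bar x+m_k\mathbf 1+\theta^k+\beta^{-1}D^+u^k,\qquad\ell^k=P(\lambda^k-\bar q),\qquad w^k=\frac{s_k}2(1+t_k,\,1-t_k),
$$
where $\theta^k\in\mathcal T$ has mean zero, $u^k\in\mathcal U$ and $|t_k|\le1$. Put $a_k=\langle\varphi,u^k\rangle$.

**Lemma 3.3.** *If $\eta$ is small enough, then under the hypotheses of Theorem 3.1 every subproblem has a global minimizer, the run is bounded, and for all $k\ge1$:*

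1. *$s_k\ge\frac12$, $Py^k=0$, and $\|y_i^k\|\ge1$ at edge pixels.*
2. *System (3.5) holds with $F^k=bt_k\varphi+O(\eta)$.*
3. *$t_k=\operatorname{sign}a_k$ whenever $|a_k|>C\eta$, where $C$ depends only on $n,\xi,\tau$.*

*Proof.* For $d=\bar d$, $x=\bar x$ and $s=\bar s$, the residual is $\bar r=-\chi/\bar s-\tau\psi$, and $g\le0.51N$. We prove by induction that
$$
|m_k|+\|\theta^k\|+|s_k-\bar s|\le\delta,\qquad\|u^k\|+\|\ell^k\|\le\tfrac12,\qquad\|\lambda^k\|\le M. \tag{3.7}
$$
Here $\delta\le\frac14$ is fixed so that, for small $\eta$, the first two bounds imply $g(x^k,w^k)\le0.54N$. The constant $M\ge\|\bar\lambda\|+1$ is fixed in Step 1. For small $\eta$, (3.7) holds at $k=0$. Assume it up to index $k$, and omit the index $k+1$.

*Step 1: rough bounds.* Descent and $\|q\|\le n$ give
$$
g(x,w)\le0.54N+\frac N{2\beta}\le0.55N,\qquad\|D(x-x^k)\|=O(\beta^{-1/2}).
$$
Hence $|s-1|\le0.105$, and the mean of $r$ is at most $1.05$ in absolute value. These bounds hold on the whole sublevel set $\{\Psi_k\le\Psi_k(x^k,w^k)\}$. That set is therefore compact, and a global minimizer exists.

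The bounds also show that the mean of $x$ exceeds $2.6$. Its mean-zero part is $\chi+\theta^k+O(\beta^{-1/2})$, so $x>0$ and $\nu=0$. Now (2.2) and (2.3) give $\beta D(x-x^k)=O(1)$. Thus $u=O(1)$, $\|\theta\|\le\frac12$ and $\|\lambda\|\le M$ for a suitable $M$. This step did not use the bound on $\lambda^k$.

*Step 2: shrinkage.* The field $P(\lambda^k+\beta Dx^k)=P\bar q+\ell^k+Pu^k$ has norm less than one. It is unchanged by projection onto the discs, so $Py=0$. At an edge pixel, $D_i(\bar x+\theta^k)$ is a multiple, at least $3/2$, of the unit vector $\bar q_i$. Therefore $\|y_i\|\ge1$ there, and
$$
P(q-\bar q)=\ell^k+Pu^k,\qquad(I-P)(q-\bar q)=O(1/\beta). \tag{3.8}
$$

*Step 3: bar heights and scale.* Testing (2.3) with $\mathbf 1$ gives $\langle r,\mathbf 1\rangle=O(\eta)$. With $X=\chi+\theta$, it follows that
$$
r=sX-\gamma\chi-\tau\psi+O(\eta).
$$
Testing (2.4) with $w$ and dividing by $s$ gives
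$$
s\|X\|^2-\gamma\langle X,\chi\rangle+\xi(s-1)=O(\eta).
$$
The left side vanishes at $(s,X)=(\bar s,\chi)$. Subtracting, we find
$$
(\xi+\|X\|^2)(s-\bar s)=-(\bar s-1/\bar s)\langle\chi,\theta\rangle-\bar s\|\theta\|^2+O(\eta),
$$
so $|s-\bar s|\le n\|\theta\|/\xi+O(\eta)$.

Next test (2.3) with $\theta$. We have $A(w)\theta=s\theta$ and $D\theta\perp\mathcal U$, and (3.8) gives $\langle q,D\theta\rangle=\langle\chi,\theta\rangle+O(\eta)\|\theta\|$. Hence
$$
\begin{aligned}
\beta\langle D\theta-D\theta^k,D\theta\rangle&=-s^2\|\theta\|^2-(s-\bar s)(s-1/\bar s)\langle\chi,\theta\rangle+O(\eta)\|\theta\|\\
&\le-\tfrac12\|\theta\|^2+O(\eta)\|\theta\|,
\end{aligned}
$$
where we used $s^2\ge0.8$ and $N/\xi\le0.01$. So either $\theta=O(\eta)$ or $\|D\theta\|\le\|D\theta^k\|$.

The same alternative holds at every earlier step, and $\theta^0=O(\eta)$. Consequently $\theta=O(\eta)$, uniformly in $k$. It follows that $s-\bar s$, $m$ and $r-\bar r$ are all $O(\eta)$. For small $\eta$, this proves the first bound in (3.7).

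*Step 4: the remaining modes.* Since $A(w)=s(I-\frac{1-t}2B)$, the definitions and (3.4) give
$$
A(w)^\top r=-\chi-\bar s\tau\Big(1-\frac\kappa8+\frac{t\kappa}8\Big)\psi+O(\eta)=-D^\top(\bar q+bt\varphi)+O(\eta).
$$
Thus (2.3) reads
$$
D^\top\big(q-\bar q+\beta D(x-x^k)-bt\varphi\big)=O(\eta).
$$
The projection of the bracket onto $\mathcal U$ is therefore $O(\eta)$. Together with (3.8), this is the first equation of (3.5) with $F=bt\varphi+O(\eta)$. The second equation follows by applying $P$ to (2.2). By (3.6),
$$
\|u\|+\|\ell\|\le K(2R+b)+O(\eta)\le\tfrac12 .
$$
This completes the induction and proves parts 1 and 2.

*Step 5: the weights.* We have $\beta Bx=BD^+u=O(1)$ and $\langle\psi,D^+u\rangle=a/(2+\kappa)$. Subtracting the two components of (2.4) and using $\beta\epsilon_{k+1}\le\eta$ gives
$$
\beta(\rho_1-\rho_2)=\beta\langle r,Bx\rangle+O(\eta)=-\frac{2b}{\bar s}a+O(\eta).
$$
If $a>C\eta$, then $\rho_2>0$, so $w_2=0$ and $t=1$. If $a<-C\eta$, then $\rho_1>0$ and $t=-1$. ∎

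*Proof of Theorem 3.1.* Put $z_k=\langle\varphi,\ell^k\rangle/\sigma$. The $\varphi$-component of (3.5) is (3.1) with $f_k=bt_k+O(\eta)$. By Lemma 3.3, $f_ka_k\ge b|a_k|-O(\eta)$, so (3.2) holds for small $\eta$. Also $\zeta_0=2R\mathrm i+O(\eta)$. Lemma 3.2 applies, and part 1 follows once $C\eta<R/4$.

Since $Py^k=0$, we have $\beta\|P(Dx^k-y^k)\|=\|Pu^k\|\ge\sigma|a_k|$. By (2.2) and (3.3),
$$
\langle\varphi,(I-P)(\lambda^k-q^k)\rangle=(1-\sigma^2)(a_k-a_{k-1})=f_k-\sigma z_k .
$$
At edge pixels $q_i^k=y_i^k/\|y_i^k\|$. Therefore
$$
\beta\|P(Dx^k-y^k)\|+\Big(\sum_{i\text{ edge}}\Big\|\lambda_i^k-\frac{y_i^k}{\|y_i^k\|}\Big\|^2\Big)^{1/2}\ge\sigma|\zeta_k|-2b\ge\frac b{8\sigma}-2b\ge b .
$$
This proves part 2. The left side is continuous on the set where $\|y_i\|\ge1$ at all edge pixels, and it vanishes at stationary points. This proves part 3. ∎

### 3.2. An error floor

We now allow arbitrary PSFs and arbitrary starting points. Let all kernels be supported in $|i|+|j|\le J$. We consider data made of a background, an object $h$ and a faint texture $e$:
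$$
d=m\mathbf 1+h+e\ge0,\qquad m\ge0,\qquad e=D^\top z,\qquad\max_i\|z_i\|\le\frac1{4\mu}. \tag{3.9}
$$
Define
$$
\Omega=\mu^2\|(A_1-A_2)^\top e\|^2,\qquad\xi_0=8\mu\,(mn+\|h\|+\|e\|)^2,
$$
$$
\Phi_0=\frac\mu2\|h+e\|^2,\qquad E=\Phi-\Phi_0+\frac\mu2\|h\|^2 .
$$
Here $\Phi_0$ is the objective value of the image $m\mathbf 1$ when $s=1$. For fixed $\mu$, $m$ and $\|h\|$ we have $\xi_0=O(N)$.

**Theorem 3.4.** *Assume (3.9), $\Omega>0$ and $\xi_0\le\xi\le\infty$. Then $E\ge0$, and:*

1. *Every stationary point has $E\le\mu\|h\|^2$.*
2. *For every $\beta>0$ and every start, each iterate $k\ge1$ of an exact run satisfies*
$$
E+\mu J^2E^2\ge\frac{c_0\,\Omega^2}{\beta\Omega+\mu N}, \tag{3.10}
$$
*where $c_0>0$ is an absolute constant.*
3. *If $h=0$, then $E=\Phi-\min\Phi$ and no exact run has a stationary accumulation point. If also $\xi=\infty$ and $\max_i\|\lambda_i^0\|\le1$, then every exact run satisfies*
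$$
\limsup_{K\to\infty}\frac1K\sum_{k=1}^KE(x^k,w^k)\le\frac{12N}\beta .
$$

Every $d\ge0$ with $(A_1-A_2)^\top d\ne0$ falls under part 3 for small $\mu$, since every image of mean zero lies in the range of $D^\top$.

Suppose instead that $\Omega\ge\alpha N$, with $\alpha,\mu,J,\|h\|$ fixed and $N$ large. By parts 1 and 2, a stationary accumulation point requires $\beta\ge cN$. If $h=0$ and $\beta\ge N$, every iterate has error at least $cN/\beta$. Part 3 matches this order when $\xi=\infty$.

To prove the theorem, set $v=A(w)x-m\mathbf 1-h$, so that $r=v-e$. Condition (3.9) and the convexity and translation invariance of TV give
$$
\langle e,\mathbf 1\rangle=0,\qquad\mu\|e\|_\infty\le1,\qquad\mu|\langle e,A_jx\rangle|\le\tfrac14\mathrm{TV}(x).
$$
Expanding the square, we obtain for $s\le2$
$$
E=\frac\mu2\|v\|^2-\mu\langle e,A(w)x\rangle+\mathrm{TV}(x)+S(w)\ \ge\ \frac\mu2\|v\|^2+\frac12\mathrm{TV}(x)+S(w). \tag{3.11}
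$$

**Lemma 3.5.** *Suppose that $\frac12\le s\le2$. Then (3.10) holds if $(x,w)$ is a global minimizer of $\Psi_k$. It also holds if $(x,w)$ is a local minimizer with $x>0$ and $w_1w_2>0$.*

*Proof.* Consider first a global minimizer. Let $w'$ put the whole weight $s$ on the first or the second PSF, and set
$$
B=A(w')-A(w),\qquad G=\mu B^\top e,\qquad W=\|G\|.
$$
By the triangle inequality, one of the two choices gives $W\ge s\sqrt\Omega/2\ge\sqrt\Omega/4$.

We have $B=\sum_jc_jA_j$ with $\sum_jc_j=0$ and $\sum_j|c_j|\le4$. Also $\|A_jx-x\|\le J\|Dx\|$. Hence
$$
\|B\|\le4,\quad\|G\|_\infty\le4,\quad\langle G,\mathbf 1\rangle=0,\quad\|Bx\|\le4J\,\mathrm{TV}(x),\quad\mu|\langle e,Bx\rangle|\le\mathrm{TV}(x).
$$
For $\tau>0$ let $u=\tau(G+4\cdot\mathbf 1)$. Then $0\le u\le8\tau$, so $(x+u,w')$ is feasible. By (2.3), the inequality $\Psi_k(x+u,w')\ge\Psi_k(x,w)$ becomes
$$
0\le\mu\langle r,Bu\rangle+\frac\mu2\|Bx+A(w')u\|^2+\frac\beta2\|Du\|^2+\mu\langle r,Bx\rangle+\langle\nu,u\rangle. \tag{3.12}
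$$
The five terms satisfy
$$
\begin{aligned}
\mu\langle r,Bu\rangle&\le-\tau W^2+32\mu\tau n\|v\|,\\
\tfrac\mu2\|Bx+A(w')u\|^2&\le\mu\|Bx\|^2+256\mu\tau^2N,\\
\tfrac\beta2\|Du\|^2&\le4\beta\tau^2W^2,\\
\mu\langle r,Bx\rangle&\le\tfrac\mu2\|v\|^2+\tfrac\mu2\|Bx\|^2+\mathrm{TV}(x),\\
\langle\nu,u\rangle&\le8\tau\langle\nu,\mathbf 1\rangle=8\tau\mu s\langle v,\mathbf 1\rangle\le16\mu\tau n\|v\|.
\end{aligned}
$$
Using $48\tau n\|v\|\le\|v\|^2+576\tau^2N$ and then (3.11), we get
$$
\tau W^2-\tau^2(4\beta W^2+832\mu N)\le\tfrac32\mu\|v\|^2+\mathrm{TV}(x)+24\mu J^2\,\mathrm{TV}(x)^2\le3E+96\mu J^2E^2 .
$$
The maximum of the left side over $\tau$ is $W^4/(16\beta W^2+3328\mu N)$. This increases with $W$, so (3.10) follows with $c_0=10^{-8}$.

In the local case, move $x$ in the direction $u$ and $w$ in the direction $(1,-1,0,\dots,0)$. Small moves of either sign are feasible, so the second derivative of $\Psi_k$ is nonnegative. This is (3.12) without its last two terms, with $B=A_1-A_2$ and $w'=w$. The same estimates apply, now with $W^2=\Omega$. ∎

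The upper bound uses the telescoping argument of convex and online ADMM [5, 9].

**Lemma 3.6.** *For any data, any locally exact run with $\max_i\|\lambda_i^0\|\le1$, and any $\hat x\ge0$,*
$$
\frac1K\sum_{k=1}^K\big(\Phi(x^k,w^k)-\Phi(\hat x,w^k)\big)\le\frac{\beta\|D(\hat x-x^0)\|^2}{2K}+\frac{12N}\beta .
$$

*Proof.* Put $\Delta_k=D(x^k-x^{k-1})$, $\Delta_0=0$ and $q^0=\lambda^0$. Convexity in $x$ and (2.3) give
$$
g(x^k,w^k)-g(\hat x,w^k)\le\langle q^k+\beta\Delta_k,D(\hat x-x^k)\rangle .
$$
We have $\langle q^k,D\hat x\rangle\le\mathrm{TV}(\hat x)$. By (2.1) and (2.2),
$$
\mathrm{TV}(x^k)-\langle q^k,Dx^k\rangle\le2n\|Dx^k-y^k\|\le\frac{4N}\beta+2n(\|\Delta_k\|+\|\Delta_{k-1}\|).
$$
Finally,
$$
2\langle\Delta_k,D(\hat x-x^k)\rangle=\|D(\hat x-x^{k-1})\|^2-\|D(\hat x-x^k)\|^2-\|\Delta_k\|^2 .
$$
Sum over $k$ and use $4n\|\Delta_k\|-\frac\beta2\|\Delta_k\|^2\le8N/\beta$. ∎

*Proof of Theorem 3.4.* Note that $\Omega\le4\mu^2\|e\|^2\le4N$. If $s\notin[\frac12,2]$, then
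$$
E\ge\frac\xi8-\Phi_0\ge\frac\mu2\|e\|^2\ge\frac{\Omega^2}{32\mu N}.
$$
Together with (3.11) and Lemma 3.5, this proves $E\ge0$ and part 2.

At a stationary point, $x$ minimizes the convex function $\Phi(\cdot,w)$ over $x\ge0$. If $\xi=\infty$, comparison with $m\mathbf 1$ proves part 1. If $\xi<\infty$, testing (2.4) with $w$ gives
$$
\xi s(s-1)=-\mu\langle r,A(w)x\rangle\le\frac\mu4\|d\|^2\le\frac\xi{32},\qquad\text{so }s\le2. \tag{3.13}
$$
Testing (2.3) with $x$ now gives $\xi s(s-1)=\mathrm{TV}(x)$. We cannot have $w=0$, since there $\partial g/\partial w_j\le-\xi$. Hence $s\ge1$ and $S(w)\le\frac12\mathrm{TV}(x)$.

Comparison with $(m/s)\mathbf 1$ gives $E\le S(w)+\frac\mu2\|h\|^2$. By (3.11), $\mathrm{TV}(x)\le\mu\|h\|^2$, and part 1 follows.

If $h=0$, then $E$ vanishes at $x=m\mathbf 1$, $s=1$, and at every stationary point. By part 2 it stays bounded away from zero along an exact run. Lemma 3.6 with $\hat x=m\mathbf 1$ gives the remaining claim. ∎

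## 4. Complexity analysis

By Theorem 3.4, a faint texture forces a large penalty. A large penalty in turn limits how fast the image can sharpen. We combine the two effects.

**Theorem 4.1.** *Fix $\mu>0$, weights $w^\circ\ge0$ of sum one, and finitely supported nonnegative kernels of sum one, the first two being distinct. There are constants $n_0,c,C,\Gamma>0$ with the following property.*

*For every multiple $n$ of $n_0$, there is an image $x^\circ$ with entries in $[0,C]$ such that $d=A(w^\circ)x^\circ$ has the form (3.9), with $\xi_0\le CN$. For these data consider the target*
$$
\Phi(x^k,w^k)\le\Phi_0-\Gamma,\qquad k\ge1. \tag{4.1}
$$

1. *Let $\xi_0\le\xi\le\infty$, let $\beta>0$, $w^0$ and $\lambda^0$ be arbitrary, and suppose that $\max x^0-\min x^0\le1$. In an exact run, (4.1) implies $k\ge cN$.*
2. *Under the same conditions, an iterate of a locally exact run that satisfies (4.1) and $w_1^kw_2^k>0$ has $k\ge cN$.*
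3. *If $\xi=\infty$, $\beta=N$, $\lambda^0=0$ and $x^0$ is constant, then every locally exact run satisfies (4.1) for some $k\le CN$.*

The limit on sharpening is a maximum principle. Let $\Lambda(x)=\max_i(Lx)_i$, which is nonnegative because $Lx$ has mean zero.

**Lemma 4.2.** *Assume (3.9) and $\xi\ge\xi_0$. Every locally exact run satisfies*
$$
\Lambda(x^k)\le\Lambda(x^0)+k\,(2\mu\|d\|_\infty+4)/\beta .
$$

*Proof.* The bound (3.13) uses only (2.4), so $s\le2$ at every iterate $k\ge1$. If $x_i^k=0$, then $(Lx^k)_i\le0$. If $x_i^k>0$, then $\nu_i=0$, and with $A=A(w^k)$ equations (2.2) and (2.3) give
$$
\beta\big(L(x^k-x^{k-1})\big)_i=\big(\mu A^\top d-\mu A^\top Ax^k-D^\top q^k\big)_i\le2\mu\|d\|_\infty+4 .
$$
Here we used $A^\top Ax^k\ge0$. The claim follows by induction. ∎

*Proof of Theorem 4.1.* Let the kernels be supported in $|i|+|j|\le J$, and let $V$ be the number of lattice points with $|i|+|j|\le2J$. Choose $H\ge5120V^3$ so large that
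$$
\Gamma:=\frac{\mu H^2}{4V}\ge5H+13,
$$
and put $m=1+2H+4\mu H^2$.

The symbols of $A(w^\circ)$ and $A_1-A_2$ are nonzero trigonometric polynomials. Choose $\omega\in2\pi\mathbb Q^2$ at which neither vanishes. Then $\omega\notin2\pi\mathbb Z^2$, since the second symbol vanishes there. Let $\delta_0$ be the unit impulse and $\phi(i,j)=\cos(\omega_1i+\omega_2j)$, and define
$$
x^\circ=m\mathbf 1+H\delta_0+\varepsilon\phi,\qquad h=HA(w^\circ)\delta_0,\qquad e=\varepsilon A(w^\circ)\phi .
$$
We take $n_0$ to be a sufficiently large multiple of the period of $\phi$.

The texture satisfies $Le=\kappa e$ for some $\kappa>0$ independent of $n$, so $e=D^\top(De/\kappa)$. Thus (3.9) holds for a small fixed $\varepsilon\in(0,1]$. By periodicity, $\Omega=\alpha N$ with $\alpha>0$ independent of $n$. Also $h\ge0$, $\sum_ih_i=H$ and $\|h\|\le H$.

*The penalty must be large.* Suppose that $(x,w)=(x^k,w^k)$ satisfies (4.1). Then $S(w)\le\Phi_0\le\xi_0/16$, so $\frac12\le s\le2$. Moreover $E\le\frac\mu2\|h\|^2-\Gamma$. With $f=A(w)x-m\mathbf 1=v+h$, inequality (3.11) gives
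$$
\mathrm{TV}(x)\le\mu H^2,\qquad\|f\|\le2H,\qquad\langle f,h\rangle\ge\frac\Gamma\mu=\frac{H^2}{4V}. \tag{4.2}
$$
The mean of $x$ is at least $(m-2H)/2$, and $\max x-\min x\le2\,\mathrm{TV}(x)$. Hence $x\ge\frac12$.

Lemma 3.5 therefore applies in both parts 1 and 2. Since $E\le\mu H^2/2$, it shows that $\alpha^2N/(\alpha\beta+\mu)$ is bounded independently of $n$. For large $n_0$ we conclude that $\beta\ge c'N$, with $c'>0$ independent of $n$.

*The image must be sharp.* By (4.2), $\max f\ge H/(4V)$. Convolutions commute, so $Lf=A(w)Lx\le2\Lambda(x)$ at every pixel. The matrix $Q=I-L/4$ is the transition matrix of the simple random walk. Iterating $f\le Qf+\Lambda(x)/2$ gives
$$
f\le Q^lf+l\Lambda(x)/2 .
$$
For $n>2l$, each row of $Q^l$ has squared norm equal to the planar return probability $16^{-l}\binom{2l}l^2\le1/l$. Take $l=256V^2$ and $n_0>2l$. Then $\|Q^lf\|_\infty\le H/(8V)$, so
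$$
\Lambda(x)\ge\frac H{1024V^3}\ge5 .
$$
Since $\Lambda(x^0)\le4$, Lemma 4.2 gives
$$
k\ge\frac{\beta}{2\mu\|d\|_\infty+4}\ge cN .
$$
This proves parts 1 and 2.

*The matching upper bound.* Let $\hat x$ equal $m+H/V$ on $|i|+|j|\le2J$ and $m$ elsewhere, so that $\|D\hat x\|\le\mathrm{TV}(\hat x)\le4H$. For any weights of sum one, $\hat f=A(w)\hat x-m\mathbf 1$ equals $H/V$ on the support of $h$, and $\|\hat f\|^2\le H^2/V$. Thus
$$
\Phi(\hat x,w)-\Phi_0\le\frac\mu2\|\hat f\|^2-\mu\langle\hat f,h\rangle+\frac54\mathrm{TV}(\hat x)\le-2\Gamma+5H .
$$
Apply Lemma 3.6 with $\beta=N$ and $K=\lceil8H^2N\rceil$. The average of the first $K$ objective values is at most $\Phi_0-2\Gamma+5H+13\le\Phi_0-\Gamma$. This proves part 3. ∎

Each iteration updates all $N$ pixels. Exact ADMM therefore needs at least order $n^4$ operations on these data, even if every subproblem is solved at the $O(n^2\log n)$ cost counted in [4].

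## 5. Conclusion

No penalty threshold makes the splitting behind ADMM-LAP converge on all myopic deconvolution problems, and a more accurate inner descent method does not repair it. With global subproblem solves in the constrained model, a faint texture produces an objective error of order $N/\beta$ for $\beta\ge N$. A single spot on that texture takes order $N$ iterations at the best fixed penalty. Both orders are sharp on these examples.

The lower bounds in $N$ concern individual iterates of exact runs, and iterates with mixed weights of locally exact runs. They do not cover averaged iterates or arbitrary inexact solves, and the iteration bound does not cover varying penalties. The constants have not been optimized, so the results make no claim about the particular experiments in [4].
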